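# HOW SMALL CAN THE TOLERANCE BE? DIRICHLET PROCESS BAYES FACTORS FOR HELLINGER FIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayes factor, under a Dirichlet process prior, for the hypothesis that a count distribution is within Hellinger discrimination $a$ of a Poisson or negative binomial type family. As $a\to0$, the prior conditioned on this hypothesis collapses onto the member of the family with the smallest mean, whatever the base measure. For the full Poisson family, the Bayes factor therefore tends to zero on every sample containing a nonzero count. We compute the prior probability of the hypothesis up to constant factors. We then find sharp thresholds for the speed at which $a$ may decrease with the sample size before a true model is rejected. Near the Poisson threshold, the Bayes factor can oscillate between zero and infinity.

## 1. Introduction

Ngom and Emilion [10], following Carota, Parmigiani and Polson [4] and Viele [14], measure the lack of fit of a family $D_\theta$ of count distributions by $h(P)=\inf_\theta H(P,D_\theta)$. Here $H$ is the Hellinger discrimination and $P$ has a Dirichlet process prior. They study the consistency of the posterior of $h$, and close by proposing a Bayes factor for the hypothesis $h\le a$. Such a test seems to need no prior on $\theta$, but conditioning the Dirichlet process on $h\le a$ supplies one implicitly. This raises our question. *Which member of the family does a Dirichlet process believe in once it is told that the family fits, and how small can $a$ be before that belief spoils the test?*

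In finite dimensions the answer is reassuring. A positive continuous prior density, conditioned on a thin tube around a smooth arc, spreads along the whole arc. The Bayes factor then converges to a Savage–Dickey ratio, although the limit depends on the distance used; see Berger and Delampady [3] and Wetzels, Grasman and Wagenmakers [16]. In nonparametric problems, Rousseau [11] compared Bayes factors for interval hypotheses with point-null Bayes factors and $p$-values, and Salomond [12] calibrated tests based on the posterior of a distance. Al-Labadi and Evans [1] use the limit $a\to0$ of a posterior-to-prior ratio as evidence for a continuous model.

We show that on the integers the conditioned prior degenerates to an endpoint of the family. When the family contains $\theta=0$, the hypothesis has prior probability of order $a^\lambda$, sometimes with a factor $\log(1/a)$. The exponent $\lambda$ is explicit and does not depend on the family. For Poisson data and a Poisson base measure, the tolerance $a_n=(\log n)^{1-r}/n$ gives a consistent Bayes factor if
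$$r/2+\lfloor r\rfloor<\lambda,$$
and an inconsistent one if the inequality is reversed.

Power laws for tube volumes are familiar in finite-dimensional singular learning theory (Watanabe [15]; Lin, Uhler, Sturmfels and Bühlmann [9]). Our tubes have infinite codimension. The usual Dirichlet prior mass bounds, from Ghosal, Ghosh and van der Vaart [8] to the recent bounds of Favaro and Fortini [6] for Poisson mixtures, control the logarithm of the mass up to a constant factor. That precision cannot distinguish two members of one family, and we know of no earlier result on the collapse or on the thresholds.

Section 2 fixes notation. Section 3 treats the prior and the limit $a\to0$. Section 4 establishes the thresholds, Section 5 evaluates them for the priors of [10], and Section 6 concludes.

## 2. Method

For distributions $P=(p_i)$ and $D=(d_i)$ on $\{0,1,\dots\}$, put $H(P,D)=\sum_i(\sqrt{p_i}-\sqrt{d_i})^2$. For every set $A$ we have $|\sqrt{P(A)}-\sqrt{D(A)}|\le\sqrt{H(P,D)}$. The null family is
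$$d_i(\theta)=g_i\theta^i/Z(\theta),\qquad g_i>0,\quad 0\le\theta<R,$$
and is of one of two kinds:

- *Poisson:* $g_i=1/i!$ and $R=\infty$;
- *geometric type:* $g_{i+1}/g_i\to1/R\in(0,\infty)$, as for negative binomial families of fixed shape.

The parameter set is $\Theta=[\theta_-,\theta_+]$ with $0\le\theta_-<\theta_+<R$. In the Poisson case we also allow $\Theta=[0,\infty)$.

On compact subsets of $[0,R)$, the ratios $d_{i+1}/d_i$ are eventually bounded by a constant smaller than 1, and
$$\sqrt{H(D_\theta,D_{\theta'})}\asymp|\sqrt\theta-\sqrt{\theta'}|.\tag{1}$$
Indeed, $u\mapsto(\sqrt{d_i(u^2)})_i$ is $C^1$ into the square-summable sequences, and $\theta=g_0d_1/(g_1d_0)$.

Define the balls and tubes
$$U(\theta,a)=\{P:H(P,D_\theta)\le a\},\qquad T_a(A)=\bigcup_{\theta\in A}U(\theta,a),$$
so that $T_a:=T_a(\Theta)=\{h\le a\}$ for $a<2$. With prior $\Pi$ and posterior $\Pi_n$ given $X_1,\dots,X_n$, the Bayes factor for $h\le a$ against $h>a$ is
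$$B_n(a)=\frac{\Pi_n(T_a)}{1-\Pi_n(T_a)}\cdot\frac{1-\Pi(T_a)}{\Pi(T_a)}.$$

Throughout, $a$ is small, $L=\log(1/a)$ and $\ell=\log n$. Positive constants $c,C$ do not depend on $a$ or $n$ and may change from line to line.

## 3. Dirichlet Processes

Let $\Pi=\mathrm{Dir}(\alpha Q)$, where $Q=(q_i)$ has full support, and put $w_i=\alpha q_i$. For a finite set $I$, the vector $(p_i)_{i\in I}$ has density
$$\Gamma(\alpha)\,\frac{P(I^c)^{w(I^c)-1}}{\Gamma(w(I^c))}\prod_{i\in I}\frac{p_i^{w_i-1}}{\Gamma(w_i)}.\tag{2}$$
The same formula holds after merging cells. The posterior is a Dirichlet process with weights $w_i+N_i$, where $N_i$ counts the observations equal to $i$ (Ferguson [7]).

Part (b) of the next lemma adapts the box argument of [8].

**Lemma 3.1.** *(a) If $d_i=d_i(\theta)\ge4a$ for $i\in I$ and $D_\theta(I^c)\ge4a$, then*
$$\Pi(U(\theta,a))\le\frac{8\Gamma(\alpha)}{D_\theta(I^c)}\prod_{i\in I}\frac{8\sqrt{a/d_i}}{\Gamma(w_i)}.$$

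*(b) For $\theta$ in a compact subset of $[0,R)$ and $k\geq1$ with $\sum_{i>k}d_i\le a/4$,*
$$\Pi(U(\theta,a))\ge c\,a^{\sum_{i>k}w_i}\prod_{i=1}^k\frac1{\Gamma(w_i)}\int_{\sqrt{d_i}}^{\sqrt{d_i}+\eta}x^{2w_i-1}dx,$$
*where $\eta=c_0\sqrt a/k$ and the constants $c,c_0$ do not depend on $k$.*

**Proof.** (a) On the ball, $P(I^c)\ge D_\theta(I^c)/4$. Use (2), the bound $1/\Gamma\le2$, and
$$\int_{|\sqrt p-\sqrt d|\le\sqrt a}\frac{dp}p=2\log\frac{\sqrt d+\sqrt a}{\sqrt d-\sqrt a}\le8\sqrt{a/d}.$$

(b) Require $\sqrt{p_i}\in[\sqrt{d_i},\sqrt{d_i}+\eta]$ for $1\le i\le k$, and $\sum_{i>k}p_i\le a/4$. Then $|p_0-d_0|\le3c_0\sqrt a+a/4$. For small $c_0$, cell $0$, cells $1,\dots,k$ and the remaining cells contribute at most $a/4$, $a/4$ and $a/2$ to $H$. Integrate (2) over this box, with the cells beyond $k$ merged. $\square$

For $\theta>0$, let $k(\theta)$ be the least $k$ with $\sum_{i>k}d_i(\theta)\le a/4$. Then $d_i(\theta)\ge ca$ for all $i\le k(\theta)$. Also $k(\theta)\sim L/\log L$ in the Poisson case, and $k(\theta)\asymp L$ otherwise. In both cases $L\log L=o(k(\theta)^2)$. Put
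$$\Psi(\theta)=\sum_{i=1}^{k(\theta)}\Big[\log\Gamma(w_i)+\tfrac12\log\frac{d_i(\theta)}a\Big].$$

**Proposition 3.2.** *For fixed $0<\theta<\theta'\le\theta''<R$ and small $a$,*
$$\Pi(U(\theta,a))\ge e^{-\Psi(\theta)-CL\log L},\qquad \Pi(T_a([\theta',\theta'']))\le e^{-\Psi(\theta)-c\,k(\theta)^2}.$$

**Proof.** Write $k=k(\theta)$. Since $d_i\ge ca$, the $i$th integral in Lemma 3.1(b) is at least $(c/k)(ca)^{w_i}\sqrt{a/d_i}$. This gives the first bound.

For $\vartheta\in[\theta',\theta'']$ we have $d_i(\vartheta)\ge c(\theta'/\theta)^id_i(\theta)$. Hence $d_i(\vartheta)\ge16a$ for all $i\le k$ once $a$ is small. Lemma 3.1(a) with $I=\{1,\dots,k\}$ gives
$$\Pi(U(\vartheta,4a))\le C^k(\theta/\theta')^{k(k+1)/4}e^{-\Psi(\theta)}.$$
By (1), $O(a^{-1/2})$ such balls cover the tube. $\square$

**Theorem 3.3.** *Suppose $\theta_-=0$. Define*
$$\lambda=\lambda(w)=\min_{k\ge1}\lambda_k,\qquad\lambda_k=\frac1k\sum_iw_i\min(i,k)+\frac{(k-1)(k-2)}{4k}.\tag{3}$$
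*Then $\Pi(T_a)\asymp a^\lambda L^\kappa$ as $a\to0$, where $\kappa=1$ if the minimum is attained at two consecutive integers and $\kappa=0$ otherwise. Moreover, $\Pi(T_a(\Theta\cap[\varepsilon,\infty)))=o(a^\lambda)$ for every $\varepsilon>0$.*

**Proof.** First let $\Theta$ be compact. By (1), the set $\{u\le\sqrt{\theta_+}:P\in U(u^2,a)\}$ has length at most $C\sqrt a$, and it is empty unless $P\in T_a$. If $P\in T_a$, the same set with $4a$ in place of $a$ has length at least $c\sqrt a$. Fubini's theorem gives
$$\frac c{\sqrt a}\int_0^{\sqrt{\theta_+}}\Pi(U(u^2,a))\,du\le\Pi(T_a)\le\frac C{\sqrt a}\int_0^{\sqrt{\theta_+}}\Pi(U(u^2,4a))\,du.\tag{4}$$

Fix an integer $K>4\alpha+3$. Since $\lambda\le\lambda_1<\alpha$ and $\lambda_k>(k-3)/4$, every minimizer in (3) is smaller than $K$.

For $\theta\ge a^{1/K}$, Lemma 3.1(a) with $I=\{1,\dots,K-1\}$ gives $\Pi(U(\theta,4a))\le Ca^{(K-1)/4}$. This range contributes $O(a^{(K-3)/4})=o(a^\lambda)$ to (4). The last assertion follows for compact $\Theta$.

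Now let $\theta\le a^{1/K}$. Then $d_i\asymp\theta^i$ for $i\le K$, and $\sum_{i>K}d_i=o(a)$. On the ball, $p_0\asymp1$ and $\sum_{i>K}p_i\le Ca$. The integrals of $x^{2w_i-1}$ over $\{x>0:|x-\sqrt{d_i}|\le\sqrt a\}$ and over $[\sqrt{d_i},\sqrt{d_i}+\eta]$ are both of order $a^{1/2}\max(d_i,a)^{w_i-1/2}$. Thus (2) and Lemma 3.1(b) give, uniformly in $t\ge1/K$,
$$\Pi(U(a^t,a))\asymp\Pi(U(a^t,4a))\asymp a^{\phi(t)+(1-t)_+/2},$$
where
$$\phi(t)=\sum_iw_i\min(it,1)+\frac12\sum_{i\ge2}(1-it)_+.$$
Substituting $u=a^{t/2}$ in (4), we obtain
$$\Pi(T_a)\asymp a^{\phi(1)}+L\int_{1/K}^1a^{\phi(t)}dt+o(a^\lambda).$$
The function $\phi$ is affine between consecutive points $1/k$, and $\phi(1/k)=\lambda_k$. This proves the theorem for compact $\Theta$.

It remains to show, for the Poisson family, that $\Pi(T_a([1,\infty)))$ is smaller than every power of $a$. Fix $M$.

For $1\le\theta\le a^{-1/2}$, each of the cells $\lfloor\theta\rfloor,\dots,\lfloor\theta\rfloor+M$ has mass at least $ca^{1/4}$. Lemma 3.1(a), applied to the last $M$ of them, gives $\Pi(U(\theta,4a))\le Ca^{3M/8-1/4}$. Since $H(D_\theta,D_{\theta'})\le(\sqrt\theta-\sqrt{\theta'})^2$, this part of the tube is covered by $O(a^{-3/4})$ such balls.

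For $\theta>a^{-1/2}$, every $P\in U(\theta,a)$ has $\max_ip_i\le Ca^{1/4}$. In the stick-breaking construction [13], this forces each of the first $M$ independent $\mathrm{Beta}(1,\alpha)$ variables to be at most $2Ca^{1/4}$. That event has probability $O(a^{M/4})$. As $M$ is arbitrary, the proof is complete. $\square$

**Theorem 3.4.** *For every $\alpha$, $Q$ and $\theta_-\ge0$, the law $\Pi(\cdot\mid T_a)$ converges weakly, as $a\to0$, to the point mass at $D_{\theta_-}$. For every fixed sample,*
$$\lim_{a\to0}B_n(a)=\frac{\prod_jd_{X_j}(\theta_-)}{\int\prod_jp_{X_j}\,d\Pi}.$$
*If $\theta_-=0$, then $B_n(a)=a^{\lambda(w+N)-\lambda(w)+o(1)}$, and $\lambda(w+N)>\lambda(w)$ unless all observations are zero.*

**Proof.** The part of the tube with $\theta\ge\theta_-+\varepsilon$ has mass $o(\Pi(T_a))$. This follows from Proposition 3.2 if $\theta_->0$, and from Theorem 3.3 if $\theta_-=0$. The convergence follows.

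The Bayes factor is the ratio of the mean likelihoods given $T_a$ and given $T_a^c$. The likelihood is bounded and continuous, and $\Pi(T_a)\to0$, which gives the limit. For the last assertion, apply Theorem 3.3 to both prior and posterior, and note that a nonzero observation increases every $\lambda_k$. $\square$

## 4. Main results

From now on the observations are i.i.d. from $D_{\theta_0}$, with $\theta_0\in\Theta$ and $\theta_0>\theta_-$. Limits of random quantities are in probability. Call a sequence $a_n\to0$ *consistent* if $B_n(a_n)\to\infty$.

For the Poisson family we assume that
$$\frac{\log(1/q_i)}{i\log i}\longrightarrow\beta\in[0,\infty).\tag{5}$$
Thus $\beta=1$ for a Poisson base measure, and $\beta=0$ for one with geometric or polynomial tails.

**Theorem 4.1.** *Consider the Poisson family with $\theta_-=0$. For $r>0$ put*
$$a_n=\frac{(\log n)^{1-r}}n,\qquad e(r)=\lambda-\frac r2-\beta\lfloor r\rfloor,\qquad\zeta_n=\frac{\log B_n(a_n)}{\log n}.$$

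1. *If $r<1$, then $\zeta_n\to e(r)$.*
2. *If $r\ge1$, then $e(r)-o_P(1)\le\zeta_n\le e(r)+\beta+o_P(1)$. Each bound is the limit of $\zeta_n$ along a deterministic subsequence. (For $r=1$, the lower limit is asserted only on events of probability bounded away from zero.)*
3. *If $e(r)>0$, every sequence $a_n'\to0$ with $a_n'\ge a_n$ is consistent. If $e(r)<0$, no sequence $a_n'\le a_n$ is consistent.*

In particular, if $r>1$ and $-\beta<e(r)<0$, the Bayes factor tends to infinity along one subsequence and to zero along another.

**Theorem 4.2.** *Consider a family of geometric type with $\theta_-=0$, and any $Q$ of full support. Put $\tau=\log(R/\theta_0)$, let $v\in(0,1)$ be the unique solution of $v^2-v-\log v=2\lambda\tau$, and set*
$$\gamma^*=\frac{v+v^2}{4\tau}.$$
*Let $a_n\to0$. Then $B_n(a_n)\to\infty$ if $\liminf na_n/\log n>\gamma^*$, and $B_n(a_n)\to0$ if $\limsup na_n/\log n<\gamma^*$.*

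Bounding the parameter away from zero moves the threshold but does not remove it.

**Theorem 4.3.** *Consider the Poisson family with $\theta_->0$, and let $a_n=n^{-\gamma\sqrt{\log\log n}}$ with $\gamma>0$. Then*
$$\frac{4\log\log n}{(\log n)^2}\,\log B_n(a_n)\longrightarrow1+2\beta-(1+4\beta)\,\gamma^2\log\frac{\theta_0}{\theta_-}.$$

The proofs use three lemmas. Put
$$\mu_i=nd_i(\theta_0),\qquad b_i=N_i+w_i,\qquad m=\max\{i:\mu_i\ge1\},\qquad\omega=\sqrt{\log\ell}.$$
Then $m\sim\ell/\log\ell$ in the Poisson case, and $m\sim\ell/\tau$ otherwise. Let $V=\{i:N_i\ge1\}$ be the set of occupied cells.

**Lemma 4.4.** *With probability tending to one,*
$$\{i:\mu_i>\omega\}\subset V\subset\{i:\mu_i\ge1/\omega\},\tag{6}$$
*and then $|V|\sim m$. Moreover,*
$$\chi:=\sum_{\mu_i\ge1/\omega}\frac{(N_i-\mu_i)^2+w_i^2}{\mu_i}=O_P(m).$$

**Proof.** The probability that (6) fails is at most $\sum_{\mu_i>\omega}e^{-\mu_i}+\sum_{\mu_i<1/\omega}\mu_i$. This tends to zero because the $\mu_i$ eventually decrease at least geometrically. For the same reason, only $O(\log\omega)$ of them lie in $[1/\omega,\omega]$. Finally, $E\chi\le m+o(m)+\alpha^2\omega$. $\square$

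We work on the event (6). Under the posterior, write $p_i=G_i/S$, where the $G_i\sim\mathrm{Gamma}(b_i)$ are independent and $S=\sum G_i$. Let $\mathbb P_n$ and $\mathbb E_n$ denote probability and expectation given the data. With $j=\lceil\sqrt\ell\rceil=o(m)$, set
$$Y=\sum_{i\ge0}(\sqrt{G_i}-\sqrt{\mu_i})^2,\qquad Y'=\sum_{i\ge j}(\sqrt{G_i}-\sqrt{\mu_i})^2.$$
Discarding the first $j$ cells removes the effects of both the normalization and the minimization over $\theta$.

**Lemma 4.5.** *Fix $A>0$ and $\varepsilon\in(0,1)$, and let $\delta=na_n\in[\ell^{-A},\ell^2]$. With probability tending to one,*
$$\mathbb P_n(Y\le(1-\varepsilon)\delta)\le\Pi_n(T_{a_n})\le\mathbb P_n(Y'\le(1+\varepsilon)\delta)+e^{-\ell^2/10}.$$
*Also $\Pi_n(T_{2\ell^2/n})\to1$.*

**Proof.** Chernoff's bound for the gamma law gives $\mathbb P_n(|\sqrt{G_i}-\sqrt{b_i}|>x)\le2e^{-x^2}$. Use this for $i\in V$, and use $(\sqrt{G_i}-\sqrt{b_i})^2\le G_i+w_i$ for $i\notin V$. Then $W=\sum(\sqrt{G_i}-\sqrt{b_i})^2$ satisfies $\mathbb E_ne^{W/2}\le3^{|V|}e^{2\alpha}$. Since $Y\le2W+2(2\chi+\alpha+1)$, we have $\mathbb P_n(Y>\ell^2)\le e^{-\ell^2/10}$ with probability tending to one.

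Next,
$$Y=(\sqrt S-\sqrt n)^2+\sqrt{Sn}\,H(P,D_{\theta_0}).$$
Hence $Y\le\ell^2$ implies $|\sqrt S-\sqrt n|\le\ell$ and $H(P,D_{\theta_0})\le(1+o(1))Y/n$. This proves the lower bound and the last assertion.

Suppose $Y\le\ell^2$ and $P\in U(\theta,a_n)$. Then $H(D_\theta,D_{\theta_0})=O(\ell^2/n)$, so $|\theta-\theta_0|=O(\ell/\sqrt n)$. Near $\theta_0$, the vector $(\sqrt{d_i(\theta)})_{i\ge j}$ and its derivative have norms $O(e^{-cj})$. Pass from $\sqrt G$ to $\sqrt{nP}$, then to $\sqrt{nD_\theta}$, then to $\sqrt\mu$. The triangle inequality gives
$$\sqrt{Y'}\le\ell(\sqrt{a_n}+Ce^{-cj})+\sqrt\delta+C\ell e^{-cj}=(1+o(1))\sqrt\delta.\qquad\square$$

**Lemma 4.6.** *(a) For each fixed $M$, we have $\Pi_n(T_a)\le O_P(1)\,n^{M/2}a^{(M-1)/2}$ uniformly in $a\le1$.*

*(b) Let $\theta_-=0$, $a_n=n^{-1+o(1)}$ and $\varepsilon>0$. On the events $\{\Pi_n(T_{a_n})\ge n^{-\lambda+\varepsilon}\}$, we have $B_n(a_n')\to\infty$ whenever $a_n\le a_n'\to0$. On the events $\{\Pi_n(T_{a_n})\le n^{-\lambda-\varepsilon}\}$, we have $\sup_{a\le a_n}B_n(a)\to0$.*

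**Proof.** (a) Since $b_i/n\to d_i(\theta_0)>0$, formula (2) and Stirling's formula bound the posterior density of $(\sqrt{p_1},\dots,\sqrt{p_M})$ by $O_P(n^{M/2})$. The corresponding projection of the family is a curve of finite length. For $\Theta=[0,\infty)$ this holds because each coordinate is unimodal. The $\sqrt a$-neighbourhood of this curve has volume $O(a^{(M-1)/2})$.

(b) If $a_n'\le2\ell^2/n$, use the monotonicity of $T_a$ and $\Pi(T_{a_n'})=n^{-\lambda+o(1)}$. For larger $a_n'$, the posterior mass tends to one and the prior mass to zero.

For the second assertion, let $a\ge n^{-1-\varepsilon/(2\lambda)}$. Then $\Pi(T_a)\ge cn^{-\lambda-\varepsilon/2}$, and monotonicity again suffices. For smaller $a$, part (a) with $M$ large gives $\Pi_n(T_a)\le O_P(1)a^{\lambda+1}$, while $\Pi(T_a)\ge ca^\lambda$. $\square$

**Proof of Theorem 4.1.** Here $\delta=\ell^{1-r}$. Any cell with $|\log\mu_i|=O(\log\ell)$ has $i=m+O(1)$, and hence
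$$\frac{\mu_{i+1}}{\mu_i}\sim\frac{\theta_0\log\ell}\ell,\qquad w_i=n^{-\beta+o(1)}.\tag{7}$$
Let $J^+$ and $J^-$ count the empty cells with $\mu_i>\delta/100$ and with $\mu_i>100\delta$, respectively. Empty cells have $\mu_i\le\omega$. So if $J^+\ge1$, then (7) gives
$$\ell^{(J^+-1)(1-o(1))}\le100\omega/\delta=\ell^{r-1+o(1)}.$$
Therefore $J^-\le J^+\le\lfloor r\rfloor$ for large $n$.

**Proposition 4.7.** *We have*
$$-\frac r2-\beta J^+-o_P(1)\le\frac{\log\Pi_n(T_{a_n})}\ell\le-\frac r2-\beta J^-+o_P(1).$$

**Proof.** The density of $\sqrt{G_i}$ is $f_i(x)=2x^{2b_i-1}e^{-x^2}/\Gamma(b_i)$. For $b=b_i\ge1$, Stirling's formula gives
$$f_i(x)\asymp\frac{\sqrt b}x\,e^{-\psi},\qquad0\le\psi=x^2-b+b\log\frac b{x^2}\le z^2,\qquad z=\frac{|x^2-b|}x.$$
The mode satisfies $x^2=b-\frac12$, so $f_i\le C$. Also $x/\sqrt b\le1+z\le2e^{z^2}$, so $f_i(x)\ge ce^{-2z^2}$. In particular,
$$f_i(x)\ge c\exp\{-4(b_i-\mu_i)^2/\mu_i\}\qquad\text{for }i\in V,\ \ 0\le x-\sqrt{\mu_i}\le1.\tag{8}$$

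*Upper bound.* There are $m'\sim m$ occupied cells with $i\ge j$. The event $Y'\le2\delta$ confines their coordinates $\sqrt{G_i}$ to a Euclidean ball of radius $\sqrt{2\delta}$. By the formula for its volume, this has probability at most
$$(C\delta/m')^{m'/2}=n^{-r/2+o(1)}.$$
The event also forces $G_i\ge\delta$ in each cell counted by $J^-$. By Markov's inequality, each such constraint has probability at most $w_i/\delta=n^{-\beta+o(1)}$. Use independence and Lemma 4.5.

*Lower bound.* Put $\eta^2=\delta/(8m)=\ell^{-r+o(1)}$. In the occupied cells and in those counted by $J^+$, require $0\le\sqrt{G_i}-\sqrt{\mu_i}\le\eta$. These cells then contribute at most $\delta/4$ to $Y$.

By (8), the constraints on occupied cells have probability at least
$$(c\eta)^{|V|}e^{-8\chi}=n^{-r/2+o_P(1)}.$$
In a cell counted by $J^+$, the required interval lies in $[\sqrt\delta/10,\sqrt\omega+1]$, where $f_i\ge w_in^{-o(1)}$. Each such constraint has probability at least $n^{-\beta-o(1)}$.

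The remaining cells satisfy $\sum\mu_i\le\delta/50$. Require $\sum G_i\le\delta/50$ over them. This sum is gamma with shape at most $\alpha$, so the probability is at least $c\min(1,\delta)^\alpha=n^{-o(1)}$.

Together these independent constraints give $Y\le\delta/2$, and Lemma 4.5 applies. $\square$

The proposition shows that $\Pi_n(T_{a_n})\to0$. By Theorem 3.3,
$$\zeta_n=\lambda+\ell^{-1}\log\Pi_n(T_{a_n})+o_P(1).$$
For $r<1$ we have $J^\pm=0$, which proves part 1.

Let $r\ge1$, and let $i$ be the last cell with $\mu_i\ge1/\omega$. For integers $1\le s\le r-1$, the cell $i+s$ is empty, and (7) gives $\mu_{i+s}\ge c\,\omega^{-1}(\log\ell/\ell)^s\gg\delta$. Thus $J^-\ge\lfloor r\rfloor-1$, which proves the bounds in part 2.

To attain them, take $n=\lceil A_i/d_i(\theta_0)\rceil$ with $i\to\infty$ and $A_i$ as below. Then $\mu_i\sim A_i$ and $\log i\sim\log\ell$.

- For $A_i=\log i$, all cells up to $i$ are occupied, and $\mu_{i+s}=\ell^{-s+o(1)}$. Hence $J^+\le\lfloor r\rfloor-1$.
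- For $r>1$ and $A_i=(\log i)^{-2/3}$, all cells from $i$ onwards are empty. For integers $0\le s\le r-1$ we have $\mu_{i+s}/\delta\asymp(\log\ell)^{s-2/3}\ell^{r-1-s}\to\infty$. Hence $J^-=\lfloor r\rfloor$.
- For $r=1$ and $A_i=200$, cell $i$ is empty with probability tending to $e^{-200}$, and then $J^-=1$.

This proves part 2. Part 3 follows from Lemma 4.6(b). $\square$

The oscillation has the same origin as the two-point concentration of Poisson maxima found by Anderson [2]. A single additional empty cell changes the Bayes factor by a factor $n^{-\beta+o(1)}$.

**Proof of Theorem 4.2.** For $u\ge0$, put $\Lambda_i=\log\mathbb E_n\exp\{-4u(\sqrt{G_i}-\sqrt{\mu_i})^2\}$. By Jensen's inequality,
$$0\le-\Lambda_i\le4u\min\Big\{b_i+\mu_i,\ \frac{b_i+(b_i-\mu_i)^2}{\mu_i}\Big\}.$$
Thus the $\Lambda_i$ with $i\le m$ have uniformly bounded moments of each order, and $\sum_{i>m}E|\Lambda_i|=O(1)$.

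For $j\le i\le m-j$ we have, uniformly, $\mu_i\to\infty$ and $d_i(\theta_0)\to0$. Along any sequence of pairs of distinct such cells, the variables $(N_i-\mu_i)/\sqrt{\mu_i}$ converge to independent standard normals, by the Lindeberg theorem. If $(N_i-\mu_i)/\sqrt{\mu_i}\to z$, then $2(\sqrt{G_i}-\sqrt{\mu_i})$ converges in law to $N(z,1)$, and
$$\Lambda_i\to-\tfrac12\log(1+2u)-\frac{uz^2}{1+2u}.$$
By uniform integrability, the means of these $\Lambda_i$ converge and their covariances vanish, uniformly. Chebyshev's inequality gives
$$\frac1m\log\mathbb E_ne^{-4uY}\longrightarrow\Lambda(u)=-\frac12\log(1+2u)-\frac u{1+2u}.\tag{9}$$
The same holds for $Y'$.

We apply the tilting argument of the Gärtner–Ellis theorem [5]. For $x\in(0,2)$, write $x=y+y^2$ with $y=1/(1+2u)\in(0,1)$. Then $x=-\Lambda'(u)$, and
$$I(x):=-\Lambda(u)-ux=\tfrac12(y^2-y-\log y).$$
Markov's inequality gives $\mathbb P_n(4Y\le xm)\le e^{-m(I(x)+o_P(1))}$. Under the law tilted by $e^{-4uY}$, formula (9) at points near $u$ shows that $4Y/m$ concentrates at $x$. Therefore
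$$\mathbb P_n(|4Y/m-x|\le\varepsilon)\ge e^{-m(I(x)+u\varepsilon+o_P(1))}.$$
Since $I$ is continuous, $m^{-1}\log\mathbb P_n(4Y\le xm)\to-I(x)$, and likewise for $Y'$.

By Lemma 4.5, for $0<\gamma<1/(2\tau)$,
$$\ell^{-1}\log\Pi_n(T_{\gamma\ell/n})\longrightarrow-I(4\gamma\tau)/\tau.$$
The function $I$ decreases strictly from $\infty$ to $0$, and $I(4\gamma^*\tau)=\lambda\tau$. Apply Lemma 4.6(b) with $\gamma$ on either side of $\gamma^*$. $\square$

**Proof of Theorem 4.3.** Write $a=a_n$. For fixed $0<\theta<\theta'$, put $k=k(\theta)$ and $k'=k(\theta')$. Then $k\sim k'$, $L\sim k\log k$ and $k^2\sim\gamma^2\ell^2/\log\ell$.

Both $\log d_k(\theta)$ and $\log d_{k'}(\theta')$ equal $-L+O(\log L)$. Subtracting gives $(k'-k)\log k\sim k\log(\theta'/\theta)$. In $\Psi(\theta')-\Psi(\theta)$, the first $k$ terms contribute $(\frac14+o(1))k^2\log(\theta'/\theta)$. By (5), each of the other $k'-k$ terms is $(\beta+o(1))L$. Hence
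$$\Psi(\theta')-\Psi(\theta)\sim(\beta+\tfrac14)\,k^2\log(\theta'/\theta).\tag{10}$$

Let $\mathcal L(P)=\prod_i(p_i/d_i(\theta_0))^{N_i}$, and let $\hat P_n$ be the empirical distribution. Then
$$\log\mathcal L(P)=\Delta-n\,\mathrm{KL}(\hat P_n,P),$$
where
$$0\le\Delta=\sum_{i\in V}N_i\log\frac{N_i}{\mu_i}\le\chi+\sum_{i\notin V}\mu_i=O_P(m).$$
Thus $\mathcal L\le e^{O_P(m)}$ everywhere. Since $\mathrm{KL}\ge H$, we also have $\mathcal L\le e^{-cn}$ on $T_a([\theta_-,\theta_0-\varepsilon])$ with probability tending to one. This contribution is negligible, because $\Psi=O(L^2)$. On $U(\theta_0,a)$, (6) gives $\mathcal L\ge(1-\sqrt{an\omega})^{2n}\to1$.

For small $\varepsilon$, Proposition 3.2 now yields
$$-\Psi(\theta_0)-o(k^2)\le\log\int_{T_a}\mathcal L\,d\Pi\le-\Psi(\theta_0-2\varepsilon)+o_P(k^2),$$
$$-\Psi(\theta_-)-o(k^2)\le\log\Pi(T_a)\le-\Psi(\theta_--\varepsilon).$$
Using (10) and letting $\varepsilon\to0$, we find
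$$\log\frac{\int_{T_a}\mathcal L\,d\Pi}{\Pi(T_a)}=-\big(\beta+\tfrac14+o_P(1)\big)\,k^2\log\frac{\theta_0}{\theta_-}.\tag{11}$$

The marginal likelihood equals $\frac{\Gamma(\alpha)}{\Gamma(n+\alpha)}\prod_{i\in V}\frac{\Gamma(b_i)}{\Gamma(w_i)}$. By Stirling's formula,
$$\log\int\mathcal L\,d\Pi=\Delta-\sum_{i\in V}\big[\tfrac12\log N_i+\log\Gamma(w_i)\big]+O(\ell).$$
For $i\in V$ we have $(N_i-\mu_i)^2\le\chi\mu_i$, $N_i\ge1$ and $\mu_i\ge1/\omega$. Hence $\log(N_i/\mu_i)=O_P(\log\ell)$ uniformly on $V$. It follows that, again uniformly,
$$\log N_i=(1-i/m)\ell+o_P(\ell),\qquad\log\Gamma(w_i)=\beta(i/m)\ell+o(\ell).$$
Summing gives
$$\log\int\mathcal L\,d\Pi=-\frac{1+2\beta+o_P(1)}4\cdot\frac{\ell^2}{\log\ell}.\tag{12}$$

Finally, $\Pi(T_a)\to0$, and $\Pi_n(T_a)\to0$ by Lemma 4.6(a). So $\log B_n(a)$ is (11) minus (12), up to $o_P(1)$. $\square$

## 5. Numerical study

### 5.1. Implementation

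Formula (3) is a finite minimization, since only $k\le4\alpha+3$ can be optimal. No simulation is needed. The critical exponent in Theorem 4.1 is $r^*=\sup\{r:e(r)>0\}$.

### 5.2. Prior and computation

The priors examined in [10] have $Q=\mathrm{Pois}(5)$, so $\beta=1$. For the full Poisson family we obtain the following values.

| $\alpha$ | 0.1 | 0.5 | 1 | 5 | 15 | 20 |
|---|---|---|---|---|---|---|
| optimal $k$ | 2 | 2 | 2 | 10 | 17 | 20 |
| $\lambda$ | 0.098 | 0.488 | 0.976 | 4.289 | 7.941 | 9.275 |
| $r^*$ | 0.195 | 0.976 | 1 | 3 | 5.882 | 6.550 |

The proof of Theorem 3.3 shows that the mass of the tube comes from means of order $a^{1/k}$, although the prior is centred at mean 5.

For $\alpha=1$ and $a_n=1/(n\sqrt{\log n})$, the Bayes factor of a true Poisson model is about $n^{0.226}$ along one subsequence and $n^{-0.774}$ along another, up to factors $n^{o_P(1)}$.

Large values of $\alpha$ are favoured in [10] in order to avoid a prior mode away from zero. They cannot achieve this at fine scales. For $\alpha\ge1.03$ we have $\lambda>1$, and so $\Pi(h\le a)/a\to0$.

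## 6. Conclusion and extension

Under a Dirichlet process on the integers, the hypothesis of very close fit reduces to a hypothesis about the smallest member of the family. The tolerance therefore cannot be treated as a numerical approximation to zero. For every prior and family considered here, any $a_n\to0$ with $a_n\ge2(\log n)^2/n$ is consistent, by Lemma 4.5. Theorems 4.1 to 4.3 locate the point at which consistency is lost.

The thresholds are asymptotic, and the Poisson ones involve $\log\log n$, so convergence to them may be slow. We have not treated the cases of exact equality at a threshold. Families with several parameters, and mixtures of Dirichlet processes, are natural next cases.
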